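\documentclass[authoryear,preprint,3p,times,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Real}{\operatorname{Re}}
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{The Minimax Rate of Cox and Logistic Regression with a Conditionally Poisson Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately Cox and logistic regression coefficients can be estimated when a covariate of unknown distribution is seen only through one Poisson count from a region of area $A$. The root-$N$ rate is attainable when the slope satisfies $|\beta|<3A$ in the logistic model and $\beta>-3A$ in the Cox model. Beyond this threshold no estimator attains it. The minimax rate is then $N^{-\omega/2+o(1)}$, where $\omega<1$ is the saddle value of the harmonic measure of two explicit discs in a half-plane. An exponential moment bound on the covariate moves the threshold but does not remove it. The rate is achieved without knowledge of $\beta$. For the Cox model with a single continuous covariate, we also show that the polynomial loss disappears when censoring is independent of that covariate.
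\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

A marker density $X$ in tissue is seldom observed. The data usually contain a count $W$ from a small core of area $A$, for which $W\mid X\sim\text{Poisson}(AX)$ is the natural model. Often there is one core per subject, no validation sample, and no credible parametric form for the law of $X$. \citet{Li2004} give a corrected score for linear regression with such a surrogate. \citet{Yang2025} adapt the simulation-extrapolation method of \citet{Cook1994} to it. They prove strong consistency of their POI-SIMEX estimator in simple linear regression, under conditions that allow limits to be exchanged, and they name the Cox model as the next target. This raises the question of what accuracy any correction can reach in the nonlinear models used for such biomarkers.

Most of what is known concerns additive error. For logistic regression with Gaussian error, the conditional score of \citet{Stefanski1987} gives root-$N$ estimation with no restriction on the size of the slope. Corrected and weighted scores are developed by \citet{Stefanski1989}, \citet{Nakamura1992} and \citet{Huang2000,Huang2001}. The root-$N$ theory of SIMEX in \citet{Carroll1996} presupposes a correct extrapolant. \citet{Tsiatis2004} construct locally efficient estimators in general functional models, under regularity conditions. \citet{Butucea2008} give sufficient conditions for the parametric rate and ask whether it is always attainable. \citet{Chen2025} prove slow rates for projection coefficients on non-analytic transformations of a covariate with Gaussian error. None of these works gives a sharp threshold or an optimal rate for a Poisson surrogate.

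We find that the Poisson problem has a phase transition even for the logistic link. Our contributions are: 1) the exact threshold for root-$N$ estimation in the Cox and logistic models; 2) the exact minimax exponent beyond it, with a lower bound that applies to every estimator, including POI-SIMEX with any extrapolant; 3) an estimator that attains this exponent and allows error-free covariates; 4) a nearly parametric rate beyond the threshold in the Cox model under independent censoring.

Several ideas are borrowed. Weighting a score so that it can be corrected is due to \citet{Huang2001}, among others. \citet{PSW2017} and \citet{PW2019} use complex analysis to find rate transitions for linear functionals of mixing distributions. Our extrapolation kernel is a Carleman quenching function \citep{Aizenberg1993}, and the role of a critical level curve in approximating piecewise analytic functions goes back to \citet{Walsh1969}. The standard potential theory that we use is in \citet{Ransford1995}.

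Section~\ref{sec2} sets out the models, the exponent and the estimating function. Section~\ref{sec3} proves the minimax theorem, and Section~\ref{sec4} treats independent censoring. Section~\ref{sec5} evaluates the exponent, and Section~\ref{sec6} lists what remains open.

\section{Poisson Error Model Framework}\label{sec2}

\subsection{Error model assumptions}

Let $V=(X,Z)$, where $X\ge0$ is unobserved and $Z\in\mathbb R^{d-1}$ is observed and may be absent. Put $\theta=(\beta,\gamma)$. Given $V$ and all outcome variables, $W\sim\text{Poisson}(X)$. Thus $A=1$ until Corollary~\ref{cor}. We have $N$ i.i.d.\ records $O_i$, each consisting of $W_i$, $Z_i$ and an outcome from one of two models.

In the \emph{logistic model} the outcome is $Y\in\{0,1\}$, with $\operatorname{logit}P(Y=1\mid V)=\alpha+\theta'V$. In the \emph{Cox model} the failure time $T$ has cumulative hazard $\Lambda(t)e^{\theta'V}$, with $\Lambda$ continuous and unknown. The censoring time $T^c$ is independent of $T$ given $V$, and we observe $T^*=\min(T,T^c)$ and $\Delta=1(T\le T^c)$.

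Fix $b\ge0$, $M\ge1$ and $0<t_0<\tau$. In either model, let $\mathcal P$ be the class of laws satisfying the following conditions.

\smallskip
\noindent(R1) $\theta\in\Theta=[-M,M]^d$, $|Z|\le M$ and $E[e^{bX}]\le M$.

\noindent(R2) $E[\{e'(V_1-V_2)\}^2\,1(X_1,X_2\le M)]\ge1/M$ for every unit vector $e$.

\noindent(R3) Logistic: $|\alpha|\le M$. Cox: $\Lambda(\tau)\le M$, and each of $\Lambda(t_0)$, $\Lambda(\tau)-\Lambda(t_0)$ and $P(T^c>\tau\mid V)$ is at least $1/M$.
\smallskip

When $b=0$ no moment of $X$ is assumed. The constants $c,C>0$ may change from line to line, but never depend on $N$ or on the law in $\mathcal P$. The effect size is measured by
\[
\kappa=|\beta|\ \text{ (logistic)},\qquad \kappa=-\beta\ \text{ (Cox)}.
\]

Both models compare a case $i$ with a reference subject $j$. In the logistic model put $J_i=Y_i$ and $I_{ij}=J_i(1-Y_j)$. In the Cox model put $J_i=\Delta_i1(t_0<T_i^*\le\tau)$ and $I_{ij}=J_i1(T_j^*\ge T_i^*)$. Then
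\begin{equation}\label{pair}
E[I_{12}f(V_1,V_2)]=\iint f(v_1,v_2)\,e^{\theta'v_1}\,Q(dv_1,dv_2)
\end{equation}
for a \emph{symmetric} measure $Q$. In the logistic model $Q=e^\alpha\nu\otimes\nu$, with $\nu(dv)=P(Y=0\mid v)P_V(dv)$. In the Cox model $Q=\int_{t_0}^\tau\nu_t\otimes\nu_t\,d\Lambda(t)$, with $\nu_t(dv)=P(T^*\ge t\mid v)P_V(dv)$. By (R1) and (R3),
\begin{equation}\label{Qbounds}
Q\le C\,P_V^{\otimes2},\qquad Q\ge c\,P_V^{\otimes2}\ \text{ on }\{x_1,x_2\le M\},\qquad P(J=1\mid V)\le Ce^{\beta X}.
\end{equation}

\subsection{The rate exponent}

For complex $s$,
\begin{equation}\label{pgf}
E[s^W\mid X]=e^{(s-1)X},\qquad E[|s|^{2W}\mid X]=e^{(|s|^2-1)X}.
\end{equation}
Suppose that $\beta=-\kappa\le0$. The Laplace transform of the reference law of $X$ is analytic in $\Real z>-b$. Reference subjects estimate it through $(1-z)^W$. Cases estimate it, up to a factor, through $(1+\kappa-z)^W$. By (\ref{Qbounds}) and (\ref{pgf}), the two statistics have bounded variance on the respective discs
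\begin{equation}\label{discs}
D_0=\{|z-1|\le\sqrt{1+b}\},\qquad D_1=\{|z-1-\kappa|\le\sqrt{1+b+\kappa}\}.
\end{equation}
These discs are disjoint exactly when
\[
\kappa>\kappa_c:=1+2\sqrt{1+b}.
\]
In that case the two estimates can be compared only by extrapolating across the gap.

A \emph{configuration} consists of a line $\ell=\{\Real z=-a\}$ and two closed discs $D_0,D_1\subset\{\Real z\ge-a\}$ with real centres $c_0\le c_1$. Let $u(z)$ be the probability that planar Brownian motion from $z$ meets $D_0\cup D_1$ before $\ell$. The \emph{exponent} of the configuration is
\[
\omega=\min_{c_0\le x\le c_1}u(x).
\]
It equals $1$ if the discs meet, and lies in $(0,1)$ otherwise. We write $\omega(\kappa)$ for the exponent of the discs (\ref{discs}) with $a=b$, and set $\omega(\kappa)=1$ for $\kappa<0$. A configuration is \emph{regular} if $D_0$, $D_1$ and $\ell$ are disjoint. In that case $\Omega$ denotes the open half-plane with the discs removed.

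\begin{proposition}\label{prop1}
The exponent is continuous in $a$, the centres and the radii. In a regular configuration the minimum is attained at a point $z_*$ of the gap between the discs, with $\nabla u(z_*)=0$ and $\sigma:=u_{xx}(z_*)>0$. Moreover,
\begin{equation}\label{saddle}
u(z_*+iy)\le\omega-c\min(y^2,1),\qquad y\in\mathbb R.
\end{equation}
\end{proposition}

\begin{proof}
Brownian motion misses any given point, and it crosses a line or circle immediately after meeting it. So, almost surely, it either enters the interior of a disc before meeting $\ell$, or passes strictly beyond $\ell$ before meeting the discs. Either event survives a small translation of the path and a small change of the configuration. Dominated convergence gives joint continuity of $u$, and hence continuity of $\omega$.

In the regular case $u$ is harmonic in $\Omega$ and extends by reflection across $\partial\Omega$. Both $u$ and $\nabla u$ tend to zero at infinity. Consider $u_y$ on $\Omega\cap\{y>0\}$. It vanishes on $\ell$ and, by symmetry, on the real axis. It is negative on the open upper semicircles, by Hopf's lemma. Hence $u_y<0$ throughout this domain. Hopf's lemma applied to $u_y$ gives $u_{xx}=-u_{yy}>0$ at the real points of $\Omega$. Since $u=1$ at both ends of the gap and $u<1$ inside it, the claims follow.
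\end{proof}

\subsection{An extrapolation algorithm for Poisson distributed surrogates}

For compactly supported complex measures $\mu_0,\mu_1$, define
\[
\psi_j(x)=\int e^{-zx}\mu_j(dz),\qquad
g_0(w)=\int(1-z)^w\mu_0(dz),\qquad
g_1(w)=\int(1-\beta-z)^w\mu_1(dz).
\]
Put $g^+(w)=wg(w-1)$, with $g^+(0)=0$. Given $X$, the means of $g_0(W)$ and $g_1(W)$ are $\psi_0(X)$ and $e^{-\beta X}\psi_1(X)$. Passing from $g$ to $g^+$ multiplies the conditional mean by $X$. Our estimating function is
\begin{equation}\label{score}
\hat\Psi(\theta)=\frac1{N(N-1)}\sum_{i\ne j}I_{ij}\,e^{-\gamma'Z_i}
\begin{pmatrix}g_1^+(W_i)g_0(W_j)-g_1(W_i)g_0^+(W_j)\\ (Z_i-Z_j)\,g_1(W_i)g_0(W_j)\end{pmatrix}.
\end{equation}
If $\theta_0$ is the true value, then (\ref{pair}) gives, whenever the expectation exists,
\begin{equation}\label{mean}
E[\hat\Psi(\theta)]=\iint(v_1-v_2)\,e^{(\theta_0-\theta)'v_1}\psi_1(x_1)\psi_0(x_2)\,dQ .
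\end{equation}
This vanishes at $\theta_0$ if $\psi_0=\psi_1$. When the discs overlap, we take both measures to be the same point mass. When they do not, we use the following measures, whose total variation is denoted by $\|\cdot\|$.

\begin{proposition}\label{prop2}
In a regular configuration, for every large $k$ there are measures $\mu_j$ on $\partial D_j$ with $\|\mu_j\|\le C\sqrt k\,e^{k(1-\omega)}$ such that, for $x\ge0$,
\[
|\psi_1(x)-e^{-z_*x}|\le Ck^{-1/2}xe^{-z_*x},\qquad
|\psi_1(x)-\psi_0(x)|\le C\sqrt k\,e^{-k\omega}e^{ax}.
\]
The constant $C$ does not depend on $k$.
\end{proposition}

\begin{proof}
Let $F$ be the multivalued analytic function on $\Omega$ with $\Real F=u$ and $F(z_*)=\omega$. A positive circuit around $D_j$ adds a constant $2\pi i\,m_j$ to $F$, with $m_j$ real. Choose $s_j\in[2,3)$ with $s_j-km_j\in\mathbb Z$. Then
\[
K(z)=e^{k\{F(z)-\omega\}}\prod_{j=0,1}\Big(\frac{z-c_j}{z_*-c_j}\Big)^{-s_j}
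\]
is single-valued and analytic up to $\partial\Omega$. It satisfies $K(z_*)=1$ and
\begin{equation}\label{Kbound}
|K(z)|\le Ce^{k\{u(z)-\omega\}}(1+|z|)^{-4}.
\end{equation}
By Proposition~\ref{prop1}, $F(z_*+iy)=\omega-\sigma y^2/2+O(|y|^3)$. The product in $K$ is $1+O(|y|)$ near $y=0$, uniformly in $k$. Substituting $y=t/\sqrt k$ and using (\ref{saddle}) and (\ref{Kbound}), we obtain
\[
I_k:=\int_{\mathbb R}K(z_*+iy)\,dy\sim\sqrt{\frac{2\pi}{k\sigma}},\qquad
\int_{\mathbb R}|y|\,|K(z_*+iy)|\,dy=O(1/k).
\]
Orient both circles positively and set $\mu_j(dz)=(-1)^j(iI_k)^{-1}K(z)\,dz$ on $\partial D_j$. Since $u=1$ there, (\ref{Kbound}) bounds $\|\mu_j\|$ as stated. Apply Cauchy's theorem first to the right of the line $\Real z=z_*$, and then between that line and $\ell$, oriented upward. This gives
\[
\psi_1(x)=\frac1{I_k}\int_{\mathbb R}e^{-(z_*+iy)x}K(z_*+iy)\,dy
=\psi_0(x)+\frac1{iI_k}\int_\ell e^{-zx}K(z)\,dz .
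\]
The first estimate follows from $|e^{-iyx}-1|\le|y|x$. The second follows from (\ref{Kbound}), because $u=0$ on $\ell$.
\end{proof}

\subsection{Perturbations that the counts cannot detect}

The lower bound needs a small function whose Laplace transform is nearly zero on one disc and nearly a prescribed function on the other. In a regular configuration, fix a rectangle $\Gamma$ that encloses $D_1$, is symmetric about the real axis, and has its left side on $\Real z=z_*$. Take it so large that $u\le\omega$ on $\Gamma$. This is possible by (\ref{saddle}) and the decay of $u$.

\begin{proposition}\label{prop3}
Let $\Phi$ be analytic on and inside $\Gamma$, with $|\Phi|\le1$ and $\Phi(\bar z)=\overline{\Phi(z)}$. For each integer $k\ge1$ there is a real function $h$ on $[0,\infty)$, with Laplace transform $H$, such that
\[
|h(x)|\le e^{k\{\omega+o(1)\}}e^{-ax},\qquad
\sup_{D_0}|H|+\sup_{D_1}|H-\Phi|\le e^{-k\{1-\omega-o(1)\}}.
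\]
The $o(1)$ terms, as $k\to\infty$, depend only on the configuration.
\end{proposition}

\begin{proof}
Let $\zeta^*$ be the reflection of $\zeta$ in $\ell$, and let $G(z,\zeta)=\log|(z-\zeta^*)/(z-\zeta)|$ be the Green function of the half-plane. The function $u$ is continuous and superharmonic, and vanishes on $\ell$ and at infinity. By the Riesz decomposition, $u=\int G(\cdot,\zeta)\lambda(d\zeta)$ for a finite positive measure $\lambda$ on the two circles. Choose finitely many points $\zeta_{ki}$ on the circles so that $\lambda_k=k^{-1}\sum_i\delta_{\zeta_{ki}}\to\lambda$ weakly. Put
\[
B(z)=(z+a+1)^{-2}\prod_i\frac{z-\zeta_{ki}}{z-\zeta_{ki}^*}.
\]
The product has modulus $\exp(-k\int G\,d\lambda_k)$. On $\Gamma$ we have $\int G\,d\lambda_k\to u$ uniformly. On the discs, for fixed $L$, we have $\int\min(G,L)\,d\lambda_k\to\int\min(G,L)\,d\lambda$ uniformly. The latter integral increases uniformly to $1$ as $L\to\infty$, by Dini's theorem. Hence
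\[
|B|\ge e^{-k\{\omega+o(1)\}}\ \text{ on }\Gamma,\qquad |B|\le e^{-k\{1-o(1)\}}\ \text{ on }D_0\cup D_1 .
\]
Also $|B|\le|z+a+1|^{-2}$ on the closed half-plane. For $z\notin\Gamma$ define
\[
H(z)=\Phi(z)\,1(z\text{ inside }\Gamma)-\frac{B(z)}{2\pi i}\oint_\Gamma\frac{\Phi(\zeta)}{B(\zeta)(\zeta-z)}\,d\zeta .
\]
The Cauchy integral jumps by $\Phi/B$ across $\Gamma$. The two jumps in $H$ therefore cancel, and $H$ is analytic on the closed half-plane. The discs are at positive distance from $\Gamma$, which gives the bounds on $D_0$ and $D_1$.

On $\ell$, and for large $|z|$, we have $|H(z)|\le e^{k\{\omega+o(1)\}}(1+|z|)^{-2}$. So $H$ is the Laplace transform of $h(x)=(2\pi i)^{-1}\int_\ell e^{zx}H(z)\,dz$, which obeys the stated bound. Replacing $h$ by its real part replaces $H(z)$ by $\{H(z)+\overline{H(\bar z)}\}/2$ and preserves all the bounds.
\end{proof}

\section{Minimax rate with conditionally Poisson-distributed surrogates in Cox and logistic regression}\label{sec3}

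\begin{theorem}\label{thm1}
Under (R1)--(R3), the following statements hold in both models.

\noindent(a) For every $\eta>0$ there is an estimator $\hat\theta$ such that, for every law in $\mathcal P$,
\[
E|\hat\theta-\theta|\le CN^{-\omega(\kappa)/2+\eta}.
\]
The same estimator satisfies $E|\hat\theta-\theta|\le CN^{-1/2}$ whenever $\kappa\le\kappa_c-\eta$.

\noindent(b) Suppose that $M$ exceeds a constant depending only on $b,d,t_0,\tau$. Let $\beta_0\in(-M,M)$ have effect size $\kappa_0$. For all $\rho,\eta>0$ and all large $N$,
\[
\inf_{\hat\beta}\ \sup_{P\in\mathcal P:\,|\beta-\beta_0|\le\rho}E|\hat\beta-\beta|\ \ge\ c\max\{N^{-1/2},\,N^{-\omega(\kappa_0)/2-\eta}\}.
\]
The local minimax exponent is therefore $\omega(\kappa_0)/2$. It is below $1/2$ exactly when $\kappa_0>1+2\sqrt{1+b}$.
\end{theorem}

\begin{proof}[Proof of (a)]
Write $\theta_0=(\beta_0,\gamma_0)$ for the true value. Steps 1--3 construct an estimator that works when $\theta_0$ lies in the box $\Theta^\circ=\{\theta\in\Theta:|\beta-\beta^\circ|\le\rho\}$. Here $\beta^\circ\in[-M,M]$ is given, and $\rho=\rho(\beta^\circ)<\min(\eta,1/4)$ is small. In the logistic model we may assume $\beta^\circ\le0$, by replacing $Y$ with $1-Y$. Put $\kappa^\circ=-\beta^\circ$.

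\emph{Step 1: choice of the measures.} We choose $\mu_0,\mu_1$, a real number $z_*\ge1$, radii $R_0,R_1$, a number $\epsilon>0$ and a rate $r_N$ with two sets of properties. First, for $\theta,\theta_0\in\Theta^\circ$,
\begin{equation}\label{mom}
\begin{gathered}
|1-z|\le R_0-\epsilon\ \text{ on supp}\,\mu_0,\qquad |1-\beta-z|\le R_1-\epsilon\ \text{ on supp}\,\mu_1,\\
E[R_0^{2W}]+E[JR_1^{2W}]\le C.
\end{gathered}
\end{equation}
Second, uniformly in $x\ge0$,
\begin{equation}\label{weights}
\|\mu_j\|\le C\sqrt N r_N,\quad
|\psi_1(x)-e^{-z_*x}|\le o(1)\,xe^{-z_*x},\quad
|\psi_1(x)-\psi_0(x)|\le Cr_Ne^{(b-\epsilon)x}.
\end{equation}
We always take $R_0=\sqrt{1+b}$. By (\ref{Qbounds}) and (\ref{pgf}), the moment bound in (\ref{mom}) then holds as soon as $R_1^2\le1+b-\beta_0$.

If $0\le\kappa^\circ<\kappa_c$, the discs (\ref{discs}) for $\kappa^\circ$ have a common real interior point $z_*\ge1$. Take $\mu_0=\mu_1=\delta_{z_*}$ and $r_N=N^{-1/2}$. Take $R_1$ strictly between $|1+\kappa^\circ-z_*|$ and $\sqrt{1+b+\kappa^\circ}$, and take $\rho,\epsilon$ small.

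If $\beta^\circ>0$ in the Cox model, take $z_*=1$, $\mu_0=\mu_1=\delta_1$, $r_N=N^{-1/2}$, $R_1=M+1$, $\epsilon=1/2$ and $\rho\le\beta^\circ/2$. The moment bound now holds because
\[
P(J=1\mid V)\le P(T>t_0\mid V)\le\exp(-ce^{\beta^\circ X/2}).
\]

If $\kappa^\circ\ge\kappa_c$, reduce both radii in (\ref{discs}) by $4\epsilon$ and take $a=b-2\epsilon$. This configuration is regular. By Proposition~\ref{prop1}, its exponent $\omega^\circ$ is at least $\omega(\kappa^\circ)-\eta/2$ for small $\epsilon$. Take $R_1=\sqrt{1+b+\kappa^\circ}-2\epsilon$. Take $\rho\le\epsilon$ so small that $\omega(\cdot)$ varies by at most $\eta/2$ over $\Theta^\circ$. Proposition~\ref{prop2} with $k=\frac12\log N$ gives (\ref{weights}) with
\[
r_N=(\log N)^{1/2}N^{-\omega^\circ/2}\le CN^{-\omega(-\beta_0)/2+\eta}.
\]

\emph{Step 2: stochastic error.} For $S\subset\{1,\dots,d\}$, let $\partial_S$ differentiate once in each coordinate of $\theta$ indexed by $S$. Each coordinate of $\partial_S\hat\Psi$ is a finite sum of U-statistics with kernels $I_{12}A_1(O_1)A_2(O_2)$. Here $A_1$ is a bounded function of $Z$ times $J$ times one of $g_1$, $g_1^+$ or their $\beta$-derivatives. Similarly $A_2$ is a bounded function of $Z$ times $g_0$ or $g_0^+$. The margin $\epsilon$ in (\ref{mom}) absorbs the polynomial factors in $W$, so
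\[
E|A_1|^2+E|A_2|^2\le CNr_N^2.
\]
Let $\bar A_1,\bar A_2$ be the conditional means given $V$ and the outcome. Then
\[
|\bar A_1|\le CJ(1+X)^2e^{-\beta X}|\psi_1(X)|,\qquad |\bar A_2|\le C(1+X)|\psi_0(X)|.
\]
Both have bounded expectation, by (\ref{Qbounds}), (\ref{weights}), $z_*\ge1$ and $|\beta-\beta_0|\le1/2$.

The indicator $I_{12}$ does not involve the counts. The conditional means of the kernel given $O_1$ and given $O_2$ are therefore bounded by $|A_1|E|\bar A_2|$ and $|A_2|E|\bar A_1|$. Hoeffding's decomposition bounds the variance by
\[
C\{N^{-1}(Nr_N^2)+N^{-2}(Nr_N^2)^2\}\le Cr_N^2 .
\]
Every smooth $f$ on the box satisfies $\sup|f|\le C\sum_S\int_{\Theta^\circ}|\partial_Sf|$, by the fundamental theorem of calculus in each coordinate. It follows that $E\sup_{\Theta^\circ}|\hat\Psi-E\hat\Psi|\le Cr_N$.

\emph{Step 3: bias and identification.} Let $\Psi(\theta)$ be the integral (\ref{mean}) with $\psi_0$ replaced by $\psi_1$. By (\ref{Qbounds}), (\ref{weights}) and (R1), we have $\sup_{\Theta^\circ}|E\hat\Psi-\Psi|\le Cr_N$. Symmetry of $Q$ gives $\Psi(\theta_0)=0$ and, with $e=\theta_0-\theta$,
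\begin{equation}\label{sym}
e'\Psi(\theta)=\frac12\iint(e'v_1-e'v_2)(e^{e'v_1}-e^{e'v_2})\,\psi_1(x_1)\psi_1(x_2)\,dQ .
\end{equation}
The product of the two brackets lies between $0$ and $C|e|^2(1+x_1+x_2)^2e^{(x_1+x_2)/2}$. When $x_1,x_2\le M$ it is at least $c\{e'(v_1-v_2)\}^2$. Replacing $\psi_1(x)$ by $e^{-z_*x}$ changes (\ref{sym}) by $o(1)|e|^2$. After this replacement, (R2) and (\ref{Qbounds}) bound it below by $c|e|^2$. Thus $|\Psi(\theta)|\ge c|\theta-\theta_0|$ for large $N$. A minimizer $\hat\theta^\circ$ of $|\hat\Psi|$ over $\Theta^\circ$ consequently satisfies
\[
E|\hat\theta^\circ-\theta_0|\le C\,E\sup_{\Theta^\circ}|\hat\Psi-\Psi|\le Cr_N .
\]

\emph{Step 4: choice of the box.} Cover $[-M,M]$ by finitely many intervals $\{|\beta-\beta^\circ|<\rho(\beta^\circ)/2\}$, and let $\rho_0$ be the smallest of their radii. We construct a pilot estimator $\check\theta\in\Theta$ with $P(|\check\theta-\theta_0|>\rho_0)\le Ce^{-cN}$.

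Let $\Psi^*$ be the integral (\ref{mean}) with both weights equal to $\psi(x)=e^{-(2M+1)x}$. The argument of Step 3 gives $c|\theta-\theta_0|\le|\Psi^*(\theta)|\le C|\theta-\theta_0|$ on all of $\Theta$. The span of the functions $x^we^{-x}$, $w\ge0$, is dense in $C_0[0,\infty)$. Indeed, a finite measure that annihilates them has a Laplace transform whose derivatives all vanish at $1$, so it is zero.

Hence, for $|\beta|\le M$, both $e^{-\beta x}\psi(x)$ and $xe^{-\beta x}\psi(x)$ can be approximated uniformly by functions $E[g(W)\mid X=x]$ with $g$ finitely supported. Use such functions $g$ in (\ref{score}), at each point of a fine finite grid in $\Theta$. We obtain U-statistics with bounded kernels whose means are as close to $\Psi^*$ as we wish, uniformly over $\mathcal P$. Let $\check\theta$ minimize their norm over the grid. Hoeffding's inequality for U-statistics gives the required bound.

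Finally, let $\hat\theta$ be the estimator $\hat\theta^\circ$ of the first interval that contains $\check\beta$. Outside an event of probability $Ce^{-cN}$, the selected box contains $\theta_0$. The risk is therefore at most $Ce^{-cN}$ plus the sum of the risks $Cr_N$ over the finitely many boxes that contain $\theta_0$. If the true effect size is at most $\kappa_c-\eta$, each of these boxes has $r_N=N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\gamma=0$ and let $Z$ be uniform on $[-1,1]^{d-1}$, independent of everything else. It then carries no information. The bound $cN^{-1/2}$ is the usual parametric bound, and holds even if $X$ is observed and uniform on $[0,1]$. So let $\kappa=\kappa_0>\kappa_c$. By symmetry of the logistic model, we may assume $\beta_0=-\kappa$.

\emph{Step 1: two mixing densities.} Choose $a\in(b,b+1)$ and $\epsilon>0$. Consider the line $\Real z=-a$ and the discs
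\[
D_0=\{|z-1|\le\sqrt{1+a}\},\qquad D_1=\{|z-1-\kappa|\le\sqrt{1+a+\kappa}+\epsilon\}.
\]
If $a-b$ and then $\epsilon$ are small, this configuration is regular and has exponent $\omega'\le\omega(\kappa)+\eta$. Put
\[
f(x)=1_{[0,1]}(x)+(a-b)e^{-ax},\qquad L(z)=\int_0^\infty e^{-zx}f(x)\,dx,
\]
and let $\delta=N^{-(\omega'+\eta)/2}$ and $k=\lceil\frac12\log N\rceil$. The function $\Phi(z)=L(z-\delta)-L(z)$ is $O(\delta)$ on and inside $\Gamma$. Apply Proposition~\ref{prop3} to $\Phi/(C\delta)$ and rescale. This gives $h$ and $H$ with
\begin{equation}\label{hH}
|h(x)|\le N^{-\eta/2+o(1)}e^{-ax},\qquad
\sup_{D_0}|H|+\sup_{D_1}|H-\Phi|\le N^{-(1+\eta)/2+o(1)} .
\end{equation}
Set $\tilde f=f+h$ and $\tilde\kappa=\kappa+\delta$. For large $N$, both $f$ and $\tilde f$ lie between $1_{[0,1]}$ and $1_{[0,1]}+2(a-b)e^{-ax}$.

\emph{Step 2: the Poisson mixtures are close.} Define
\[
p(w)=\int\frac{x^we^{-x}}{w!}f(x)\,dx,\qquad q(w)=\int\frac{x^we^{-x}}{w!}e^{-\kappa x}f(x)\,dx,
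\]
and define $\tilde p,\tilde q$ in the same way from $(\tilde f,\tilde\kappa)$. Then $p(w)\ge c(1+a)^{-w}$ and $q(w)\ge c(1+a+\kappa)^{-w}$. The generating functions of the differences are
\[
\sum_w(\tilde p-p)(w)s^w=H(1-s),\qquad
\sum_w(\tilde q-q)(w)s^w=(H-\Phi)(1+\tilde\kappa-s).
\]
The series converge for $|s|<1+a$ and $|s|<1+a+\kappa$, respectively. Apply Parseval's identity on the circles $|s|=\sqrt{1+a}$ and $|s|=\sqrt{1+a+\kappa}$. Once $\delta\le\epsilon$, the arguments of $H$ and $H-\Phi$ lie in $D_0$ and $D_1$. So (\ref{hH}) yields
\begin{equation}\label{chi}
\sum_w\frac{(\tilde p-p)^2}{p}+\sum_w\frac{(\tilde q-q)^2}{q}\le N^{-1-\eta+o(1)} .
\end{equation}

\emph{Step 3: the regression models.} In the logistic model take $\alpha=0$ and give $X$ a density proportional to $(1+e^{-\kappa x})f(x)$. The probabilities of $(Y,W)=(0,w)$ and $(1,w)$ are then proportional to $p(w)$ and $q(w)$.

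In the Cox model take $\Lambda(t)=t$, give $X$ a density proportional to $f$, and let the censoring hazard be $2-e^{-\kappa X}$. Then $T^*$ is exponential with rate $2$ and independent of $(\Delta,W)$. The probabilities of $(\Delta,W)=(1,w)$ and $(0,w)$ are proportional to $q(w)/2$ and $p(w)-q(w)/2$. The latter is at least $p(w)/2$.

In each model, build a second law in the same way from $(\tilde f,\tilde\kappa)$. By the bounds on $f$ and $\tilde f$, both laws belong to $\mathcal P$ once $M$ exceeds a constant depending only on $b,d,t_0,\tau$.

By (\ref{chi}), the square roots of the two unnormalized probability vectors are at squared $\ell^2$ distance $o(1/N)$. Their norms are at least $1$, so normalization at most doubles the distance. The squared Hellinger distance for one record is thus $o(1/N)$, and the total variation distance between the two samples tends to zero. Le Cam's two-point inequality gives a risk of at least $\delta/4\ge\frac14N^{-\omega(\kappa)/2-\eta}$.
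\end{proof}

\begin{corollary}\label{cor}
Let $W_i\mid X_i\sim\mathrm{Poisson}(A_iX_i)$ with known nonrandom areas. Replace $\kappa$ and $b$ by $\kappa/A$ and $b/A$ in the exponent, so that the threshold for $\kappa$ becomes
\[
A+2\sqrt{A(A+b)}.
\]
Then part (a) holds if a fixed positive fraction of the subjects have $A_i\ge A$. Part (b) holds, for $M$ large, if all subjects have $A_i\le A$. With a common area and no moment assumption, the threshold is $3A$.
\end{corollary}

\begin{proof}
For a common area, apply Theorem~\ref{thm1} to the covariate $AX$. Binomial thinning turns a count from a larger area into a count from any smaller one. For (a), thin the counts with $A_i\ge A$ to area $A$ and discard the others. For (b), any estimator that uses the areas $A_i$ can be computed by thinning counts from area $A$.
\end{proof}

\section{Cox regression with censoring independent of the covariate}\label{sec4}

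The Cox lower bound uses a censoring hazard that depends on $X$, as the standard model permits. We now show that this dependence is essential. Without it, differentiating the survival distribution $j$ times moves the disc of estimable values a distance $j\kappa$ away from the boundary line. Extrapolation near such a distant disc costs very little.

\begin{theorem}\label{thm2}
Consider the Cox model without $Z$, under (R1)--(R3) with $b=0$ and $1/M\le\kappa\le M$. Suppose that $T^c$ is independent of $(T,X)$. Suppose also that $P_X$ dominates $1/M$ times Lebesgue measure on some subinterval of $[0,M]$ of length $1/M$. For every $\eta>0$ there is an estimator such that
\[
E|\hat\beta-\beta|\le CN^{-1/2+\eta}
\]
uniformly over these laws.
\end{theorem}

\noindent For large $M$, the covariate laws used in Theorem~\ref{thm1}(b) satisfy the condition on $P_X$.

\begin{proof}
Let $D=\{|z-1|\le1/2\}$. Writing $y=e^{-\kappa x}$, put
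\[
R(s,z)=\int e^{-zx}e^{-sy}P_X(dx).
\]

\emph{Step 1: reduction to a stability estimate.} Independent censoring gives
\[
R(\Lambda(t),z)=E[(1-z)^W1(T>t)]=P(T>t)\,E[(1-z)^W\mid T^*>t].
\]
Estimate the first factor by the Kaplan--Meier estimator $\hat S$. \citet{Bitouze1999} prove that, for an absolute constant $C$ and all $\lambda>0$,
\[
P\Big(\sqrt N\sup_tP(T^c>t)\,|\hat S(t)-P(T>t)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+C\lambda}.
\]
Estimate the second factor by the corresponding sample mean, with $0/0=0$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to $T^*$ and to each $T^*1(W=w)$, and sum the latter bounds with weights $2^{-w}$. Since $P(T^*>\tau)\ge c$, the product of the two estimates has expected uniform error $O(N^{-1/2})$ on $[0,\tau]\times D$.

Now select, from a countable dense family of admissible models, one whose uniform distance to this product is within $N^{-1/2}$ of the infimum. Use its slope as $\hat\beta$. By Jensen's inequality, it suffices to prove that any two admissible models satisfy
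\begin{equation}\label{stab}
|\tilde\kappa-\kappa|\le C\varepsilon^{1-\eta},\qquad
\varepsilon:=\sup_{t\le\tau,\,z\in D}|\tilde R(\tilde\Lambda(t),z)-R(\Lambda(t),z)| .
\end{equation}
We may assume that $\eta<1$, that $\varepsilon$ is small and, by symmetry, that $\delta=\tilde\kappa-\kappa\ge0$. Fix a small $\zeta>0$.

\emph{Step 2: removing the baseline hazards.} For $s\in[-1,M+1]$, the functions $R(s,1)$ and $\tilde R(s,1)$ have derivative at most $-c$, and their derivatives of each order are uniformly bounded. Every $s\in I=[0,1/M]$ equals $\Lambda(t)$ for some $t\le\tau$. So the equation $\tilde R(\varphi(s),1)=R(s,1)$ defines a function $\varphi$ on $I$ with $|\varphi(\Lambda(t))-\tilde\Lambda(t)|\le C\varepsilon$. It has $c\le\varphi'\le C$ and uniformly bounded derivatives of each order. Put
\[
r=1/\varphi',\qquad F_0(s,z)=\tilde R(\varphi(s),z)-R(s,z),\qquad F_j=(-r\partial_s)^jF_0,
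\]
and $\xi=\varepsilon+\delta+\sup_I|r-1|$.

We use the interpolation inequality $\|f^{(i)}\|_\infty\le C\|f\|_\infty^{1-i/m}\|f\|_{C^m}^{i/m}$ on $I$, with $m$ large. Since $|F_0|\le C\varepsilon$ on $I\times D$, it gives, for each fixed $j$,
\begin{equation}\label{Fj}
|F_j|\le C\varepsilon^{1-\zeta}\quad\text{on }I\times D .
\end{equation}
Direct differentiation shows that
\begin{equation}\label{Fform}
F_j(s,z)=\tilde R(\varphi(s),z+j\tilde\kappa)-\int e^{-zx}p_j(s,y)e^{-sy}P_X(dx),
\end{equation}
where $p_0=1$ and $p_{j+1}=r(yp_j-\partial_sp_j)$. Thus $p_j$ is a polynomial in $y$ of degree $j$ with leading coefficient $r^j$, and it equals $y^j$ if $r\equiv1$. The interpolation inequality for $r-1$ shows that the coefficients of $p_j-y^j$ are $O(\xi^{1-\zeta})$. Also $|y^j-e^{-j\tilde\kappa x}|\le C\delta$. Hence
\begin{equation}\label{shift}
|F_j(s,z)-F_0(s,z+j\tilde\kappa)|\le C\xi^{1-\zeta},\qquad\Real z\ge0 .
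\end{equation}

\emph{Step 3: extrapolation.} The function $z\mapsto F_0(s,z+j\tilde\kappa)$ is analytic and bounded by $C$ on $|z-1|\le j/M$. By (\ref{Fj}) and (\ref{shift}), it is $O(\xi^{1-\zeta})$ on $D$. Fix $j$ so large that $\log(2M+4)\le\zeta\log(2j/M)$. Hadamard's three-circles theorem bounds this function by $C\xi^{1-2\zeta}$ on $|z-1|\le M+2$. By (\ref{shift}), $F_j$ obeys the same bound on
\[
U=\{|z-1|<M+2,\ \Real z>0\}.
\]
On the compact set $D+[0,M]\subset U$, the harmonic measure of $D$ relative to $U$ is at least some $\chi\in(0,1)$. This number depends only on $M$, and not on $\zeta$ or $j$. The two-constants theorem and (\ref{Fj}) now give
\begin{equation}\label{mismatch}
\sup_{z\in D}|F_j(s,z+\tilde\kappa)-F_{j+1}(s,z)|\le C\varepsilon^{(1-\zeta)\chi}\,\xi^{(1-2\zeta)(1-\chi)} .
\end{equation}

\emph{Step 4: identification.} Put $h_\delta(x)=(1-e^{-\delta x})/\delta$, with $h_0(x)=x$. By (\ref{Fform}), the difference in (\ref{mismatch}) equals
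\[
\int e^{-zx}\big\{(p_{j+1}-yp_j)+\delta\,h_\delta(x)\,yp_j\big\}e^{-sy}P_X(dx).
\]
The functions $1,y,\dots,y^{j+1}$ and $h_\delta yp_j$ of $x$ are linearly independent on every interval. For $\delta>0$, the last contains the new exponential $e^{-\{(j+1)\kappa+\delta\}x}$. For $\delta=0$, it contains $xy^{j+1}$. By the condition on $P_X$ and uniqueness of Laplace transforms, no nonzero combination of these functions has a transform that vanishes on $D$.

This holds uniformly, by compactness. The parameters $\kappa,\delta,s$ and the coefficients of $p_j$ range over a compact set on which the leading coefficient is nonzero. The integrands are jointly continuous on $[0,\infty]$ and vanish at infinity. The condition on $P_X$ is preserved under weak limits on $[0,\infty]$. So the supremum of the transform over $D$ is at least $c$ times the norm of the coefficient vector.

The coefficient of $y^{j+1}$ in $p_{j+1}-yp_j$ is $r^j(r-1)$. The left side of (\ref{mismatch}) is therefore at least $c\{\delta+|r(s)-1|\}$. Taking the supremum over $s$ gives $\xi\le C\varepsilon^{(1-\zeta)\chi}\xi^{(1-2\zeta)(1-\chi)}$, that is,
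\[
\delta\le\xi\le C\varepsilon^{(1-\zeta)\chi/\{\chi+2\zeta(1-\chi)\}} .
\]
The exponent tends to $1$ as $\zeta\to0$, which proves (\ref{stab}).
\end{proof}

\section{Numerical Example}\label{sec5}

The exponent can be bracketed in closed form. Take $A=1$ and $b=0$, so that $\kappa_c=3$. For $\kappa>3$, put $p=\sqrt{\kappa(1+\kappa)}$ and $l=\operatorname{arccosh}\sqrt{1+\kappa}$. The harmonic measures of $D_0$ alone and of $D_1$ alone are
\[
u_0(z)=2\Real\frac1z,\qquad u_1(z)=\frac1l\log\Big|\frac{z+p}{z-p}\Big| .
\]
Let $e_\kappa=\max\{u_1(2),\,u_0(1+\kappa-\sqrt{1+\kappa})\}$. On both circles $1\le u_0+u_1\le1+e_\kappa$, so the maximum principle gives
\[
\frac{u_0+u_1}{1+e_\kappa}\le u\le u_0+u_1 .
\]
For the values of $\kappa$ below, and for all large $\kappa$, the sum $u_0+u_1$ is minimized over the gap at $x=p\sqrt{l/(p+l)}$. Rounding outward, we obtain the following ranges.
\begin{center}
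\begin{tabular}{cccccc}
\hline
$\kappa$ & $\le3$ & $8$ & $15$ & $24$ & $99$\\
$\omega(\kappa)$ & $1$ & $[0.80,1)$ & $[0.61,0.73]$ & $[0.49,0.55]$ & $[0.22,0.24]$\\
\hline
\end{tabular}
\end{center}
At $\kappa=24$, for instance, the best possible error is close to $N^{-1/4}$. The same bounds show that $\omega(\kappa)\sim\sqrt{32/(\kappa\log\kappa)}$ as $\kappa\to\infty$.

The ratio $|\beta|/A$ is the size of the log hazard or odds ratio per additional expected count in the core. The slow regime therefore concerns strong markers that are rare at the scale of one core. The simulation design of \citet{Yang2025} has $A=1$ and slope $1$. A Cox or logistic model with these values is well inside the root-$N$ regime, where (\ref{score}) with a common point mass applies.

\section{Conclusion}\label{sec6}

One Poisson count per subject supports root-$N$ estimation in Cox and logistic regression whenever $A>|\beta|/3$, with no model for the covariate. For the logistic model, and for protective markers in the Cox model, the constant $3$ cannot be improved without further assumptions. Beyond the threshold, harmonic measure gives the exact minimax exponent. In the single-covariate Cox model of Theorem~\ref{thm2}, independent censoring restores the parametric exponent.

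We have not identified the factors $N^{o(1)}$, including the one at the threshold itself. Theorem~\ref{thm2} leaves open when the exact root-$N$ rate is attainable under independent censoring, and its estimator is not designed for computation. Exact exponents for several Poisson covariates, and the finite-sample behaviour of (\ref{score}), also remain to be studied.

\section*{Data availability}
No data were used. The table was obtained from the formulas in Section~\ref{sec5}.

\end{document}
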